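# Quicklink Selection under Pairwise Conflicts: An Approximation Trichotomy for Bounded Clique-Width

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quicklinks are shortcuts into a website that a search engine shows beneath the site's homepage. Their benefit is a monotone submodular function, and some pairs of them should not be shown together. We ask which patterns of such conflicts still permit a good selection. We answer this for every hereditary class of conflict graphs of bounded clique-width. Assuming that NP has no quasi-polynomial algorithms, the best polynomial-time approximation factor on such a class is either constant, or $(\log\log n)^{\Theta(1)}$, or $(\log n)^{\Theta(1)}$. Exactly two minimal classes obstruct a constant factor: the cographs, and a class that we call towers. The algorithms are deterministic and apply to every monotone submodular objective under a cardinality budget. The lower bounds already hold for the quicklink objective.

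**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Quicklinks, Submodular maximization, Conflict graphs, Clique-width

## 1. INTRODUCTION

A good set of quicklinks saves effort for many users and also looks coherent on the page. Chakrabarti, Kumar, and Punera [3] addressed these goals with two algorithms. Their greedy algorithm accepts arbitrary browsing trails but no constraint beyond the budget. Their dynamic program accepts constraints, but trails must first be discarded until the rest form a tree. They also observed that unrestricted pairwise constraints capture the independent set problem. This leaves the question of which constraints can be enforced while keeping all the trails.

**Sources of conflicts.** Conflicts usually come from rules about the site's directory tree. Here are three examples.

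1. A page may not appear with one of its descendants.
2. Certain directories list alternative editions, and at most one edition in each may be used.
3. A featured page displaces the subsites attached to the directories above it in its own site. The same rule applies again inside each subsite.

Any fixed monadic second-order rule about pairs of nodes in a finitely labeled tree produces conflict graphs of bounded clique-width [6]. On such graphs, dynamic programming optimizes an additive objective exactly [8]. We show that for a submodular objective the three rules behave in three different ways, and that no other behavior occurs.

**Our contributions.** The second rule generates the *cographs*. The third generates graphs that we call *towers*. For a hereditary class $\mathcal C$ of bounded clique-width we prove the following classification. The lower bounds in the last two rows assume that NP has no quasi-polynomial algorithms.

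| The class $\mathcal C$ contains | Best polynomial-time factor |
|---|---|
| neither all cographs nor all towers | $O(1)$ |
| all towers, but not all cographs | $(\log\log n)^{\Theta(1)}$ |
| all cographs | $(\log n)^{\Theta(1)}$ |

The best general guarantee we know of for constraints of this kind is $O(\log n)$ [13]. Our result improves it exponentially on every class that omits even one cograph, and it determines when a constant is possible. The constants and the exponents of the running times depend on $\mathcal C$. We do not match the exponents in the last two rows.

**Organization.** Section 2 reviews earlier work. Section 3 states the theorem and proves the lower bounds. Section 4 gives the algorithms, and Section 5 lists open questions. The paper is theoretical and reports no experiments.

## 2. RELATED WORK

Three lines of work are relevant: link selection, submodular maximization under graph constraints, and the structure of graphs of bounded clique-width.

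**Link selection.** We use the model of [3], whose greedy guarantee comes from Nemhauser, Wolsey, and Fisher [15]. Hotlink assignment [2] is an earlier model for adding shortcuts to a site. Neither classifies constraints among the chosen links.

**Submodular maximization.** The closest general result is due to Ishihata, Maehara, and Rigaux [13]. They obtain an $O(\log n)$ factor for monadic second-order constraints on graphs of bounded treewidth, using the recursive greedy method of Chekuri and Pál [4]. Our Lemma 9 is their argument with a price per vertex added. Chekuri and Quanrud [5] obtain constant factors on chordal and inductively $k$-independent graphs. Our sweep in Section 4.4 extends their primal-dual stack, which builds on Levin and Wajc [14], from single vertices to recursively computed sets.

Our lower bounds use Feige's covering gadget [10] and a recursive composition of the kind introduced by Halperin and Krauthgamer [12] for group Steiner trees. The bound for cographs should be regarded as an adaptation of their idea. Reducing the height of a tree by grouping scales goes back to Garg, Konjevod, and Ravi [11].

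**Bounded clique-width.** Our block decomposition is a self-contained form of Colcombet's factorization of trees [9], as applied by Bonamy and Pilipczuk [1]. Nešetřil, Ossona de Mendez, Rabinovich, and Siebertz [16] partition graphs of bounded *linear* rank-width into boundedly many cographs of bounded depth. Together with recursive greedy, this already explains a constant factor in that special case. To our knowledge, the tower obstruction, the doubly logarithmic regime, and the completeness of the two obstructions are new.

## 3. FORMULATION

### 3.1 Background

Let $V$ be a set of $n$ candidate pages. In the model of [3], each displayed page is noticed independently with a given probability. A trail gains the largest benefit of a noticed page on it. The objective $f(S)$ is the expected total gain over all trails when $S$ is displayed. It is monotone and submodular, with $f(\emptyset)=0$.

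Our algorithms use only these properties and a value oracle. Running times count oracle calls and arithmetic operations. We write $f(S\mid U)=f(S\cup U)-f(U)$.

**Problem 1 (Constrained selection).** *Given $f$, a conflict graph $G$ on $V$, and a budget $k$, maximize $f(S)$ over independent sets $S$ with $|S|\le k$.*

A factor of $\gamma$ means value at least $\mathrm{OPT}/\gamma$. A class is *hereditary* if it is closed under induced subgraphs, and a graph is *$H$-free* if it has no induced $H$. Two disjoint vertex sets are *complete* if all edges between them are present, and *anticomplete* if none is. We write $N(v)$ for the neighborhood of $v$. A tree node counts as its own ancestor.

**Definition 2 (The obstructions).** Let $H_0=K_1$. The graph $H_i$ consists of two copies of $H_{i-1}$, anticomplete if $i$ is odd and complete if $i$ is even. The *cographs* are the induced subgraphs of the $H_i$.

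For a rooted tree $A$ and a graph $H$, form $A\langle H\rangle$ as follows. Take the leaves of $A$ as an independent set. For each node $a$ of $A$, add a separate copy of $H$ and make it complete to the leaves that have $a$ as an ancestor. The *towers* are the induced subgraphs of the graphs $A\langle A\langle\cdots A\langle K_1\rangle\cdots\rangle\rangle$.

Let $W_{h,L}$ be the graph obtained with $L$ iterations when $A$ is the complete binary tree of height $h$, so $W_{h,0}=K_1$. The ancestor order of any rooted tree embeds in that of a complete binary tree. Hence every tower is an induced subgraph of some $W_{h,L}$.

**Lemma 3.** *Towers have clique-width at most 3. Neither of the two classes contains the other.*

*Proof.* Build $A\langle H\rangle$ bottom-up, with label 1 on the leaves and label 2 on finished copies. Introduce each new copy with label 3, join labels 1 and 3, and relabel 3 as 2.

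The tower $W_{1,1}$ is a five-vertex path, which is not a cograph. Conversely, in any tower, a most deeply nested vertex has a complete multipartite neighborhood, with one part for each enclosing level. The cograph formed by two complete copies of $K_1+K_2$ has no such vertex. □

Let QP denote deterministic quasi-polynomial time.

**Theorem 4.** *Let $\mathcal C$ be a hereditary class of bounded clique-width, and consider Problem 1 with $G\in\mathcal C$.*

*(a) If $\mathcal C$ omits some cograph and some tower, a constant factor is achievable in polynomial time.*

*(b) If $\mathcal C$ omits some cograph, a factor $(\log\log n)^{O(1)}$ is achievable in polynomial time. If $\mathcal C$ contains all towers, a factor $(\log\log n)^{c}$ is not, unless $\mathrm{NP}\subseteq\mathrm{QP}$.*

*(c) A factor $O(\log n)$ is always achievable in polynomial time. If $\mathcal C$ contains all cographs, a factor $(\log n)^{c}$ is not, unless $\mathrm{NP}\subseteq\mathrm{QP}$.*

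*Here $c>0$ is an absolute constant. On cographs and on towers, every constant factor is NP-hard. All lower bounds hold for the quicklink objective.*

By Lemma 3, every proper hereditary subclass of either obstruction falls under (a). Both obstructions are therefore minimal.

### 3.2 Hardness

When all noticing probabilities and benefits equal 1, the objective counts the trails that meet $S$. So it suffices to prove hardness for coverage functions, using one trail per element. Rational weights are handled by repeating trails.

We use the following form of Label Cover [10, 18]. For every $\ell$, a 3SAT formula of size $m_0$ can be transformed in time $m_0^{O(\ell)}$ into a bipartite graph $(A,B,E)$ with a projection $\mathrm{pr}_{ab}:\Sigma\to\Sigma'$ on each edge. Here $|\Sigma|=7^\ell$ and $|\Sigma'|=2^\ell$. The vertices of $A$ have equal degrees, and those of $B$ have degree $\Delta=5^\ell$. In the *yes* case, some labeling satisfies every edge. In the *no* case, no labeling satisfies more than a fraction $\delta=2^{-\Omega(\ell)}$. We may take $\delta$ to be a power of two with $\delta\ge2^{-\ell}$.

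Put $m=|A|$ and $\eta=\Delta^{-2}$. Number the neighbors of each $b\in B$ from 1 to $\Delta$. Give $\Omega=B\times[\Delta]^{\Sigma'}$ the uniform probability measure. The pair $(a,\sigma)\in A\times\Sigma$ *covers* $(b,\psi)$ if $a$ is neighbor number $\psi(\mathrm{pr}_{ab}(\sigma))$ of $b$. In the yes case, the $m$ pairs of a satisfying labeling cover $\Omega$.

**Lemma 5.** *In the no case, every $J\subseteq A\times\Sigma$ covers measure at most $(1-\eta)|J|/m+\eta\delta$.*

*Proof.* Let $n_b$ count the pairs $(a,\sigma)\in J$ with $a$ adjacent to $b$. Each covers a $1/\Delta$ fraction of the points over $b$, and $n_b/\Delta$ has average $|J|/m$. Call $b$ *consistent* if these pairs have distinct first coordinates and a common projection.

If $b$ is inconsistent, two of its pairs overlap in at least an $\eta$ fraction. The covered fraction is then at most
$$\min(1,\;n_b/\Delta-\eta)\le(1-\eta)\,n_b/\Delta,$$
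as one checks separately for $n_b\le\Delta$ and $n_b\ge\Delta+1$.

The pairs at consistent vertices define a labeling that satisfies $n_b$ edges at each such $b$. So these $n_b$ sum to at most $\delta\Delta|B|$. Averaging over $b$ gives the bound. □

Let $d=\ell\Delta^2$, so that $(1-\eta)^d\le\delta$. Let $\mathcal T$ be the tree of strings over $A\times\Sigma$ of length at most $d$. A leaf covers the product, in $\Omega^d$, of the sets covered by its letters.

Give a node at depth $j<d$ the price $\eta\delta(1-\eta)^jm^{-j}$, and give a leaf the price $(1-\eta)^dm^{-d}$. For a set $S$ of leaves, let $\mathrm{cov}(S)$ be the measure it covers, and let $\mathrm{price}(S)$ be the total price of its ancestors. If $S$ has at most $m^j$ ancestors at each depth $j$, then $\mathrm{price}(S)\le2\delta$.

**Lemma 6.** *In the yes case, the set $S^*$ of leaves that use only the pairs of a fixed satisfying labeling has coverage 1 and price at most $2\delta$. In the no case, $\mathrm{cov}(S)\le\mathrm{price}(S)$ for every $S$.*

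*Proof.* The first statement is immediate. For the second, induct on the height of the tree. Height 0 and $S=\emptyset$ are trivial.

Let $S_e$ consist of the suffixes of strings in $S$ that begin with the letter $e$. Fix the last $d-1$ coordinates of a point, and apply Lemma 5 to the letters $e$ for which $S_e$ covers them. Averaging gives
$$\mathrm{cov}(S)\le\eta\delta+\frac{1-\eta}{m}\sum_e\mathrm{cov}(S_e).$$
The prices satisfy the same recurrence with equality. □

**Lemma 7.** *The lower bounds of Theorem 4 hold.*

*Proof.* We take $k=n$ in both reductions.

*Cographs.* Let two leaves of $\mathcal T$ conflict if their first differing letters have the same $A$-coordinate. This graph is built by disjoint unions and complete joins, so it is a cograph. The set $S^*$ is independent, and every independent set has price at most $2\delta$. Lemma 6 gives a gap of $1/(2\delta)$. The instance has size $m_0^{2^{O(\ell)}}$.

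*Towers.* Let $\Pi$ be the total price of $\mathcal T$. Clear denominators, and replace each node by a path whose number of nodes is proportional to its price. Call the resulting tree $\mathcal T'$. Put $G_0=K_1$, $f_0=0$, and $G_j=\mathcal T'\langle G_{j-1}\rangle$. Let $f_j$ be the coverage of the chosen outermost leaves, plus the average of $f_{j-1}$ over the copies of $G_{j-1}$.

A set $S$ of outermost leaves excludes exactly a fraction $\mathrm{price}(S)/\Pi$ of the copies. In the no case, induction therefore bounds the value of every independent set by
$$\mathrm{price}(S)+\bigl(1-\mathrm{price}(S)/\Pi\bigr)\Pi=\Pi .$$

In the yes case, $S^*$ excludes a fraction $\varphi$ with $|\Sigma|^{-d}\le\varphi\le2\delta/\Pi$. Choose $S^*$ and repeat in every surviving copy. With $L=|\Sigma|^d$ levels, the value is
$$\sum_{j<L}(1-\varphi)^j\ \ge\ \frac1{2\varphi}\ \ge\ \frac{\Pi}{4\delta}.$$
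The gap is $1/(4\delta)$, and the instance has size $m_0^{2^{2^{O(\ell)}}}$.

Constant $\ell$ gives NP-hardness of every constant factor in both cases. For cographs, take $\ell=\lceil\log\log m_0\rceil$. For towers, take $\ell$ to be a small constant times $\log\log\log m_0$. Both reductions are then quasi-polynomial, with gaps $(\log n)^{\Omega(1)}$ and $(\log\log n)^{\Omega(1)}$ respectively. □

## 4. ALGORITHMS

### 4.1 A greedy algorithm

A *layout* of $G$ is a rooted binary tree $T$ with leaf set $V$. Let $V_z$ be the set of leaves under the node $z$. Two vertices of $V_z$ belong to the same *class of $z$* if they have the same neighbors outside $V_z$. Classes can only merge as we move up $T$. Two classes of incomparable nodes are complete or anticomplete.

For bounded clique-width, a layout of bounded rank-width can be found in polynomial time [17]. It can be rebalanced to logarithmic height while the width stays bounded [7]. We thus fix a layout with $D=O(\log n)$ levels, $D\ge2$, and at most $q=O(1)$ classes per node.

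We first replace the budget by a price.

**Lemma 8.** *Suppose that for every $f$ and $\lambda\ge0$ we can find an independent $S$ with $f(S)-\lambda|S|\ge f(O)/\gamma-\lambda|O|$ for all independent $O$. Then Problem 1 can be approximated within $8\gamma$.*

*Proof.* OPT lies within a factor $k$ of $\max_v f(\{v\})$. Trying $O(\log k)$ values therefore finds $\lambda$ between $\mathrm{OPT}/(4\gamma k)$ and $\mathrm{OPT}/(2\gamma k)$. Then $f(S)\ge\lambda|S|+\mathrm{OPT}/(2\gamma)$.

If $|S|\le k$, we are done. Otherwise split $S$ into at most $2|S|/k$ groups of size at most $k$. One group has value at least $\lambda k/2$. □

**Lemma 9.** *The hypothesis of Lemma 8 can be met in polynomial time with $\gamma=D$.*

*Proof.* Suppose we are given a node $z$ whose subtree has at most $d$ levels, and a union $Y$ of its classes. We find an independent $S\subseteq Y$ with
$$d\,f(S)-\lambda|S|\ge f(O)-\lambda|O|\quad\text{for all independent }O\subseteq Y.$$
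This is trivial at a leaf.

Otherwise, try all anticomplete pairs $Y_1,Y_2\subseteq Y$ of unions of classes of the two children. Recursively find $S_1\subseteq Y_1$ for $f$, and then $S_2\subseteq Y_2$ for $f(\cdot\mid S_1)$. Return the best union $S_1\cup S_2$.

One of the pairs consists of the classes met by $O$. For that pair the bound follows by induction, since
$$f(O\cap Y_1)+f(O\cap Y_2\mid S_1)\ge f(O)-f(S_1).$$
Apply this at the root to $f/D$. There are $(2\cdot4^q)^{O(D)}=n^{O(1)}$ calls. □

This completes part (c). The rest of the section proves the upper bounds in (a) and (b) together.

### 4.2 Tolls and routines

Choosing a page may displace an entire subsite. We record such losses by tolls. A *toll* is a set $p\subseteq V$ with an *anchor* $x_p\in V$ and a price $\pi(p)\ge0$. For a list $P$ of tolls, define
$$c(S)=\lambda|S|+\pi(\{p\in P:p\cap S\ne\emptyset\}).$$
Let $P_z$ be the sublist anchored in $V_z$, and let $c_z$ be the cost computed from $P_z$.

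**Definition 10.** A *routine* for $P$ at a node $z$ takes $f,\lambda,\pi$ and returns an independent $S\subseteq V_z$. It *$(\gamma,\varepsilon)$-serves* a set $O$, where $\gamma\ge1$, if for all inputs and all $O'\subseteq O$,
$$f(S)-c(S)\ \ge\ f(O')/\gamma-c(O')-\varepsilon\,\pi(P).\tag{1}$$

Every routine compares its answer with $\emptyset$, so the left side is nonnegative. Sublists are handled by setting prices to zero. We use three simple rules.

**(R1)** Suppose $O$ is the union of sets $O_1,\dots,O_m$, and let $\beta\ge1$. Suppose that for each $j$ some candidate has net value $f-c$ at least $f(O_j)/\gamma-\beta(c(O)+\varepsilon\pi(P))$. Then the best of the candidates and $\emptyset$ satisfies (1) for $O$ with parameters $(m\beta\gamma,\varepsilon)$. To see this, average the bounds and divide by $\beta$.

**(R2)** A routine can be *confined* to a set $Y$. Run it on $f(\cdot\cap Y)$ and intersect the answer with $Y$. Its guarantees for subsets of $Y$ are unchanged.

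**(R3)** After confinement to $Y$, tolls that contain $Y$ or miss $Y$ can be added without loss. They add the same cost to every nonempty answer.

We say that $(O,P)$ *contains* a rooted forest if there are tolls $p_a\in P$ for its nodes and vertices $v_b\in O$ for its leaves, with $v_b\in p_a$ exactly when $a$ is an ancestor of $b$. Otherwise it *omits* the forest.

Let $F_0$ be the empty forest. For odd $g$, form $F_g$ by adding a common root to $F_{g-1}$. For even $g>0$, take two disjoint copies of $F_{g-1}$. Thus $F_{2m+1}$ is the complete binary tree of height $m$.

A *region* $R$ is a connected set of internal nodes of $T$. We write $\rho$ for its highest node. Its *holes* are the nodes outside $R$ whose parents are in $R$. A list $P$ *fits* $R$ if every $p\in P$ is anchored under some hole $z$ and agrees with $N(x_p)$ outside $V_z$.

We work in one of two regimes.

- **Regime I.** $G$ is $H_{i_0}$-free and $W_{h,L_0}$-free.
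- **Regime II.** $G$ is $H_{i_0}$-free. We fix $\varepsilon_0=D^{-e}$ for a constant $e\ge1$, and put $\Lambda=\lceil\log_2(1/\varepsilon_0)\rceil+1=O(\log\log n)$.

**Proposition 11.** *Fix $q$ and $i_0$, and in Regime I also $h,L_0,g$. There is a constant $C$, independent of $e$, with the following property.*

*Let $P$ fit $R$, and suppose we are given a routine for $P_z$ at every hole $z$. Then we can build a routine for $P$ at $\rho$ that uses polynomial time and polynomially many calls to the given routines. Let $O\subseteq V_\rho$ be any independent set such that each $O\cap V_z$ is $(\gamma,\varepsilon)$-served by the routine at the hole $z$.*

*(I) In Regime I, if $\varepsilon=0$ and $(O,P)$ omits $F_g$, the new routine $(C\gamma,0)$-serves $O$.*

*(II) In Regime II, if $\varepsilon_0\le\varepsilon\le D^{-C}$, it $(\Lambda^C\gamma,D^C\varepsilon)$-serves $O$.*

To deduce Theorem 4, let $R$ consist of all internal nodes and let $P$ be empty. The holes are single vertices, which we solve exactly. Take $g=1$ in Regime I, and $\varepsilon=\varepsilon_0=D^{-C}$ in Regime II. The slack vanishes because $\pi(P)=0$, and Lemma 8 applies.

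Below, *served well* means served with parameters of the form in (I) or (II), for some constant $C$. A bounded number of such losses has the same form. In particular, by choosing the final $C$ large, we may assume that every intermediate slack parameter is at most any required fixed power of $1/D$.

### 4.3 Blocks

First suppose $R$ is a single node. For each class of each child, confine that child's routine to the class. Add the tolls anchored under the other child by (R3). Then (R1) proves the proposition.

In general, for $z$ below or equal to $t$, let $r(z,t)$ be the number of classes of $t$ that meet $V_z$. Shortening the path from $z$ to $t$ at either end cannot decrease this number. The *order* of $R$ is $\min_{z\in R}r(z,\rho)$, which is at most $q$. We use downward induction on the order $r$.

Partition $R$ into *blocks*, starting at $\rho$. The block with *top* $t$ consists of $t$ and all $z\in R$ below $t$ with $r(z,t)>r$. The nodes of $R$ immediately below this block become new tops. Each block is a single node or has order greater than $r$, so the proposition holds for it. We call an application of the proposition to a block a *lift*.

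The tops and the holes of $R$ form the *block tree*. We write $s^+$ for the parent of $s$ in this tree. Unless stated otherwise, words such as child and level now refer to the block tree.

Call the classes of $\rho$ *colors*, and give each toll the color of its anchor. A top $s\ne\rho$ satisfies $r\le r(s,\rho)\le r(s,s^+)\le r$. So the classes of $s^+$ and of $\rho$ induce the same partition of $V_s$. In other words, *vertices of $V_s$ with the same color have the same neighbors outside $V_{s^+}$.*

Let $X$ be a set of one color, and write $Z_s=X\cap V_s$. For tops $s,s'\ne\rho$ we obtain three facts.

**(B1)** A vertex outside $V_{s^+}$ is complete or anticomplete to $Z_s$. A toll anchored outside $V_{s^+}$ contains or misses $Z_s$.

**(B2)** If $s^+$ and $s'^+$ are incomparable, then $Z_s$ and $Z_{s'}$ are complete or anticomplete.

**(B3)** Tolls of $P_s$ with the same color agree outside $V_{s^+}$.

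Call $O$ *admissible* if it satisfies the hypotheses of Proposition 11 for the current list and the current $g$. Subsets of admissible sets are admissible, so it suffices to verify (1) with $O'=O$. Applying (R1) to the $q$ colors reduces the proposition to the following claim. Ignore $L$ and $g$ in Regime II.

**Claim 12.** *Fix $i,L,g,b$. Let $s_0$ be a top, and let $X\subseteq V_{s_0}$ have one color, with $G[X]$ both $H_i$-free and $W_{h,L}$-free. Let $P$ be a sublist anchored in $V_{s_0}$ that uses at most $b$ colors. Then we can build a routine for $P$ at $s_0$ that serves every admissible $O\subseteq X$ well.*

We induct on $i+L+g+b$. If $i=0$ or $L=0$, then $X$ is empty. If $g=0$, no set is admissible. Both inductions have bounded depth, and every step will make polynomially many calls. This gives the stated running time.

Call a top $s$ *heavy* if $G[Z_s]$ contains $H_{i-1}$ and, in Regime I, also $W_{h,L-1}$. Otherwise it is *light*. This can be tested by brute force. Induction supplies routines at light tops, and routines at holes are given. Where no routine is specified below, we use the one that returns $\emptyset$.

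**Odd $i$.** If no heavy top other than $s_0$ meets $O$, one lift suffices. Otherwise let $s$ be a deepest heavy top meeting $O$. Put $t=s^+$ and choose $v\in O\cap V_s$.

By (B1), the set $X'=X\setminus(V_t\cup N(v))$ is anticomplete to $Z_s$. Hence $G[X']$ is $H_{i-1}$-free, and induction serves $O\setminus V_t\subseteq X'$.

Every grandchild of $t$ that meets $O$ is light or a hole. So two lifts serve $O\cap V_t$ well for $P_t$. Split this set among the classes of $t$, and add the other tolls by (R2) and (R3). The routine tries all pairs $(t,v)$ for which $G[X']$ is $H_{i-1}$-free, and (R1) finishes this case.

**Even $i$.** We assume this from now on. By (B2) and $H_i$-freeness,
$$\text{heavy tops }s,s'\text{ with incomparable parents have }Z_s,Z_{s'}\text{ anticomplete.}\tag{2}$$

Fix an admissible $O\neq\emptyset$ for the analysis, and let $N$ be the set of tolls that meet it. A top $s$ strictly below $s_0$ is *exposed in color $a$* if a color-$a$ toll of $P_s$ meets $O\setminus V_{s^+}$. By (B3), all color-$a$ tolls of $P_s$ then belong to $N$.

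A node $s$ is *easy of type 0* if it is a hole, is light, or, in Regime I, $(O\cap V_s,P_s)$ omits $F_{g-1}$. Any other node that is exposed is *easy of type $a$*, for one color $a$ in which it is exposed.

Induction gives a routine $\mathcal B_{s,0}$ for $P_s$. For each color $a$ of $P$, it also gives a routine $\mathcal B_{s,a}$ for $P_s$ with that color removed. These routines do not depend on $O$. If $s$ is easy of type $a$, including $a=0$, then $\mathcal B_{s,a}$ serves $O\cap V_s$ well.

We include $\mathcal B_{s_0,0}$ among the candidates, so we may assume that $s_0$ is not easy. A node is *hard* if it meets $O$ and has no easy ancestor. The *frontier* consists of the easy nodes that meet $O$ and have a hard parent. The frontier subtrees partition $O$. Hard nodes are heavy and unexposed.

### 4.4 Sweeping the block tree

Fix a top $s_1$ and a set $Q\subseteq P_{s_1}$ of tolls to be paid in advance. Take the subtree of $s_1$ and put two dummy copies of $s_1$ above it. Every node strictly below $s_1$ now has a great-grandparent, called its *base*. Lifting through a dummy does nothing.

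**Lemma 13.** *There is a procedure* Sweep$(s_1,Q)$, *independent of $O$, with the following property. Suppose $s_1$ is hard and $O'\subseteq O\cap V_{s_1}$ satisfies*

$(\ast)$ *if $x\in O'$ lies under a frontier node with base $t$, then every toll of $P_{s_1}\setminus P_t$ containing $x$ belongs to $Q$.*

*Then for every $f$ the procedure returns an independent $S\subseteq Z_{s_1}$ with*
$$f(S)-c_{s_1}(S)\ \ge\ f(O')/\gamma'-\bigl[\lambda|O'|+\pi(N\cap P_{s_1})+\pi(Q)+\varepsilon'\pi(P_{s_1})\bigr],\tag{3}$$
*where $(\gamma',\varepsilon')$ has the form in Proposition 11.*

*Proof.* We try each residue modulo 4 and each type $a$, and return the best answer. Call a top, possibly a dummy, *active* if its level has the chosen residue. For active $t$, let $O_t$ be the part of $O'$ under frontier nodes of type $a$ with base $t$. For some choice, $O^*=\bigcup_tO_t$ has $f(O^*)\ge f(O')/(4q+4)$.

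*The local problems.* Let $Y_t$ be the union of $Z_s$ over the heavy children $s$ of $t$, with all vertices in tolls of $P_{s_1}\setminus(P_t\cup Q)$ removed. By $(\ast)$, $O_t\subseteq Y_t$. By (2), the sets $Y_t$ of incomparable tops are anticomplete.

Call $V_s$ a *cell* of $t$ when $s$ is a great-grandchild of $t$. Form a list $P^t$ from $P_t$ in two steps.

1. If $a\ne0$, *enlarge* every color-$a$ toll anchored in a cell by adding that cell to it.
2. For every heavy top $u$ four levels below $t$, choose $x_u\in Z_u$. Add the *blocker* $K_u=V_{u^+}\cup N(x_u)$, anchored at $x_u$.

Let $\kappa_t(S)$ be the total price of the blockers met by $S$. Let $c^t(S)$ be the rest of its cost under $P^t$.

Enlarged tolls and blockers contain the cells in which they are anchored. So (R3) adds them to $\mathcal B_{s,a}$ at each great-grandchild $s$. They also fit the blocks in the three levels above the cells. Three lifts, followed by confinement to $Y_t$, give a routine $\mathcal A_t$ for $P^t$ that serves $O_t$ well, say with parameters $(\Gamma,\varepsilon_1)$. In Regime I these lifts require $(O_t,P^t)$ to omit a fixed forest, which is Lemma 14 below.

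> **Algorithm Sweep** (one residue and one type)
>
> 1. Set $U\leftarrow\emptyset$.
> 2. For each active $t$, from the bottom up:
>    - Price each $K_u$ at the sum of $w_{t'}$ over active $t'$ in the subtree of $u$.
>    - Let $S_t$ be the output of $\mathcal A_t$ on $f(\cdot\mid U)/2$.
>    - Set $w_t\leftarrow f(S_t\mid U)-c^t(S_t)-\kappa_t(S_t)$, and then $U\leftarrow U\cup S_t$.
> 3. For each active $t$, from the top down: unless $t$ has been discarded, keep $S_t$ and discard the subtree of every $u$ whose blocker meets $S_t$.
> 4. Return the union $S$ of the kept sets.

*The output.* A subset of $Y_t$ that misses $K_u$ is anticomplete to $Z_u$, by (B1). Light subtrees contain only empty sets $Y_{t'}$. Hence $S$ is independent.

The net value returned by $\mathcal A_t$ is nonnegative, so $w_t\ge f(S_t\mid U)/2\ge0$. With $W=\sum_tw_t$, the final $U$ therefore satisfies $f(U)\le2W$. Every discarded weight is counted in $\kappa_t(S_t)$ for some kept $t$. Submodularity gives
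$$f(S)\ \ge\sum_{t\text{ kept}}\bigl(w_t+\kappa_t(S_t)+c^t(S_t)\bigr)\ \ge\ W+\sum_{t\text{ kept}}c^t(S_t).$$
A toll of $P_{s_1}$ that meets $S_t$ lies in $P_t$ or in $Q$. Hence
$$f(S)-c_{s_1}(S)\ge W-\pi(Q).\tag{4}$$

*The blockers paid by $O^*$.* Suppose $O_t$ meets $K_u$. Then either $u^+$ is on the frontier, or a vertex of $O$ is complete to $Z_u$. In both cases the subtree of $u$ has no hard node, so $O_{t'}=\emptyset$ throughout it. The nodes $u$ that arise in this way are therefore pairwise incomparable. It follows that $\sum_t\kappa_t(O_t)\le W$.

*The other tolls paid by $O^*$.* Suppose the version of $p$ in $P^t$ meets $O_t$. Then either $p$ itself meets $O_t$, or $p$ has color $a$ and is anchored under a frontier node exposed in color $a$. In both cases $p\in N$.

Suppose $p$ is charged at two active tops $t$ and $t'$. Both are ancestors of its anchor, so say $t'$ lies below $t$. The node $t'$ is hard, and so $O_t$ misses the cell containing $V_{t'}$. That cell includes $V_{t'^+}$. Thus $p$ itself meets $O$ outside $V_{t'^+}$, which exposes $t'$, a contradiction. Hence
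$$\sum_tc^t(O_t)\le\lambda|O'|+\pi(N\cap P_{s_1}).$$

*Summation.* The lists $P^t$ have total price at most $D(\pi(P_{s_1})+W)$. Also, $w_t$ is at least the net value returned by $\mathcal A_t$. Summing (1) over $t$ gives
$$W\ \ge\ \frac{f(O^*)-2W}{2\Gamma}-W-\lambda|O'|-\pi(N\cap P_{s_1})-\varepsilon_1D\bigl(\pi(P_{s_1})+W\bigr).$$
Since $\Gamma\ge1$ and $\varepsilon_1D\le1$,
$$4W\ \ge\ \frac{f(O^*)}{2\Gamma}-\lambda|O'|-\pi(N\cap P_{s_1})-\varepsilon_1D\,\pi(P_{s_1}).$$
Together with (4), this proves (3). □

### 4.5 Excluding both obstructions

We now finish Regime I. The next lemma is where the excluded tower is used.

**Lemma 14.** *In Regime I, $(O_t,P^t)$ omits $F_{g'}$ for some $g'$ depending only on $g,h,q$.*

*Proof.* Suppose it contains a very tall complete binary tree. A two-colored complete binary tree with $j+j'-1$ levels contains, as an ancestor order, a red one with $j$ levels or a blue one with $j'$ levels. This follows by induction on $j+j'$, according to the color of the root.

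Applying this twice, we find a tall tree whose tolls are all unchanged, all enlarged, or all blockers. The first case contradicts admissibility. In the other two, every toll has the form $V_s\cup N(x)$, where $V_s$ is the cell of its anchor $x$.

Such a toll is determined by $s$ and the class of $x$ at $s$. Moreover, two vertices in the same class of a cell lie in the same tolls of this form. The tree has distinct tolls, and they distinguish its vertices. So each cell holds at most $q$ of its tolls and at most $q$ of its vertices.

Let $m=\max(g,h)$. By retaining only suitably spaced levels, we obtain a complete tree of height $m+1$ and arity greater than $q2^{m+2}$. Starting at its root, choose two children of each chosen node down to depth $m$. Then choose the vertex of one leaf below each chosen node of depth $m$. At every choice, avoid all cells used earlier. This is possible because fewer than $2^{m+2}$ cells are used, and each rules out at most $q$ options.

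We now have a binary tree of height $m$ whose anchors and vertices lie in distinct cells. In it, membership in a toll is the same as adjacency to its anchor.

If the tolls are enlarged ones, their originals form the same tree. This contradicts the omission of $F_g$.

If they are blockers $K_u$, the sets $Z_u$ are pairwise anticomplete by (2), and each contains $W_{h,L-1}$. The chosen vertices are independent. By (B1), each is complete to the sets $Z_u$ of its ancestors and anticomplete to the others. So $G[X]$ contains $W_{h,L}$, a contradiction. □

It remains to arrange $(\ast)$. Let $s^*$ be a deepest hard node. Choose $v\in O\cap V_{s^*}$, and let $Q$ be the set of tolls containing $v$. Then $\pi(Q)\le c(O)$.

**Lemma 15.** *Condition $(\ast)$ holds for this $Q$, with $s_1=s_0$ and $O'=O$.*

*Proof.* Let $x\in O$ lie under a frontier node with parent $t_2$, grandparent $t_1$, and base $t$. Suppose $x\in p\in P\setminus P_t$. Then $t$ is strictly below $s_0$, and $t_1,t_2$ are hard tops. By (B1), $p$ contains $Z_{t_1}$.

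If $g$ is odd, then $p$ and the copy of $F_{g-1}$ in $(O\cap V_{t_1},P_{t_1})$ form $F_g$. For $g=1$, use the vertex $x$. So this case cannot occur.

Let $g$ be even, and suppose $v\notin V_{t_1}$. Since $s^*$ is at least as deep as $t_2$, the parents of $t_2$ and $s^*$ are incomparable. Neither node is exposed. So the tolls of $P_{t_2}$ miss $O\cap V_{s^*}$, and those of $P_{s^*}$ miss $O\cap V_{t_2}$. Their two copies of $F_{g-1}$ then form $F_g$, a contradiction. Hence $v\in Z_{t_1}\subseteq p$, and $p\in Q$. □

The routine runs Sweep$(s_0,Q)$ for every choice of $v$. Inequality (3) and (R1) prove Claim 12 in Regime I. This establishes Theorem 4(a).

### 4.6 Excluding only a cograph

In Regime II the tolls may form deep trees. We use the slack in (1) to make these trees shallow. The next lemma provides one round of the reduction. Recall that $D\le2^{\Lambda-1}$.

**Lemma 16 (Cores).** *Consider a rooted tree with at most $D$ levels and nonnegative leaf weights. Let $\nu(a)$ be the weight under node $a$, and let $\nu_0$ be the total weight. Each node has a set $E(a)$ of needed tolls. These sets are empty at the root, grow toward the leaves, and have a union of price at most $\nu_0$.*

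*For $\theta>0$, we can compute in polynomial time a core $Q$ with $\pi(Q)\le\Lambda\theta\nu_0$ and the following property. Call $a$ open if $E(a)\subseteq Q$, and a boundary node if it is not open but its parent is. For every toll set $N'$, the boundary nodes with $E(a)\subseteq N'$ have total weight at most $2\Lambda\pi(N')/\theta$. If $\theta\ge1$, all nodes are open.*

*Proof.* If $\theta\ge1$, buy all needed tolls. Otherwise start with $Q=\emptyset$ and perform one step for each $d=2^{\Lambda-1},\dots,2,1$. The *window* consists of the first $d$ non-open nodes on every path from the root. Add to $Q$ a set $Q'$ maximizing
$$\frac\theta d\sum_{\substack{a\text{ in the window}\\E(a)\subseteq Q\cup Q'}}\nu(a)\;-\;\pi(Q').$$
This is a maximum-weight closure problem, solvable by a minimum cut. The window has weight at most $d\nu_0$, and $Q'=\emptyset$ scores zero. So $\pi(Q')\le\theta\nu_0$.

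Now compare $Q'$ with $Q'\cup N'$. It follows that the window nodes with $E(a)\subseteq N'$ that remain non-open have total weight at most $d\,\pi(N')/\theta$.

Define the *deficit* of a leaf as the number of its non-open ancestors with $E(a)\subseteq N'$. These are the first non-open nodes on its path. If the deficit is at most $d$ before the step, they all lie in the window. So the leaves with deficit at most $d$ before the step, and more than $d/2$ after it, have weight at most $2\pi(N')/\theta$.

Every leaf with positive final deficit is counted in this way in some step. Summing over the $\Lambda$ steps proves the lemma. □

We use cores in rounds $j=0,\dots,\Lambda-1$, with $\theta_j=2^j\varepsilon_0$. The last round has $\theta_j\ge1$ and leaves no boundary.

Our first application combines subproblems that share tolls but have no conflicts with one another.

**Lemma 17.** *Fix $\lambda$ and $\pi$. Let $I$ be a set of pairwise incomparable tops under $s_0$. For each $z\in I$, let the item $Y_z$ be a subset of one class of $z$, and suppose the items are pairwise anticomplete. For each item, suppose we have a procedure that takes $f$ and returns an independent $S\subseteq Y_z$.*

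*We can combine these procedures, with polynomial overhead, so that the following holds. Let $J\subseteq I$. For $z\in J$, let $\emptyset\neq O_z\subseteq O\cap Y_z$ and $\beta_z\ge0$ be such that the procedure at $z$ achieves $f(S)-c_z(S)\ge f(O_z)/\Gamma-\beta_z$ for every $f$, where $\Gamma\ge1$. Then the combined output is independent and satisfies*
$$f(S)-c(S)\ \ge\ \frac{f(\bigcup_{z\in J}O_z)}{\Lambda^{O(1)}\Gamma}-\sum_{z\in J}\beta_z-c(O)-D\varepsilon_0\pi(P).$$

*Proof.* In this proof, ancestors and depths refer to the layout $T$. Discard empty items. Say that $Y_z$ *needs* the tolls of $P\setminus P_z$ that contain it. The other tolls of $P\setminus P_z$ miss it. Call the items indexed by $J$ *used*. The tolls they need belong to $N$.

We build a shallow *payment tree*, without knowledge of $J$. Its leaves are labeled by items, with repetitions. Each node buys some tolls, and is charged for those not already bought by its ancestors. The path to a leaf buys everything that its item needs.

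*Construction.* At each ancestor $y$ of a node $z\in I$, up to $s_0$, take the class containing $Y_z$. These classes form a *class forest*, in which the parent of a class is the class containing it one node higher. We identify its leaves with the items.

For a class $A$ at $y$, let $E(A)$ be the set of tolls in $P\setminus P_y$ that contain $A$. Add weight $\pi(P_y)$ to one item under $A$. The total weight is at most $qD\pi(P)$.

Call a subset of $P_y$ *simple* if it consists of all tolls anchored in some union of classes of $y$. There are at most $2^q$ simple subsets.

A call $\mathrm{Build}(A_0,M,j)$ receives a class $A_0$ at a node $z_0$ and a simple set $M\subseteq P_{z_0}$. The tolls $E(A_0)\cup M$ have already been bought. The call does the following.

1. Apply Lemma 16 to the subtree of $A_0$, with needs $E(A)\setminus(E(A_0)\cup M)\subseteq P_{z_0}$ and parameter $\theta_j$. Create a node that buys the core, and give it a leaf for each open item.
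2. Consider each boundary class $A$, at a node $z$ with parent $y$. For $\ell=0,\dots,\Lambda-1$, let $y_\ell$ be the ancestor of $y$ obtained by rounding its depth below $z_0$ down to a multiple of $2^\ell$. Thus $y_{\Lambda-1}=z_0$ and $y_0=y$.
3. For every choice of simple sets $M_\ell\subseteq P_{y_\ell}$ and $M'\subseteq P_z$, hang below the core node a path with names
$$(y_{\Lambda-2},M_{\Lambda-2}),\ \dots,\ (y_0,M_0),\ (A,M').$$
Its nodes buy $M_{\Lambda-2},\dots,M_0$ and $E(A)\cup M'$, respectively. Paths with a common initial sequence of names share those nodes. At the end of the path, call $\mathrm{Build}(A,M',j+1)$.

Start with $\mathrm{Build}(A_0,\emptyset,0)$ for each root $A_0$ of the class forest, under a common root. The payment tree has height $d=O(\Lambda^2)$ and size $n^{O(1)}2^{O(q\Lambda^2)}=n^{O(1)}$.

*Cost of reaching the used items.* For a toll $p$ needed by a used item, let $\mathrm{top}(p)$ be the lowest common ancestor of its anchor and all used items that need it. Let $M(y)$ consist of the tolls in $P_y$ needed by a used item outside $V_y$. This set is simple. A needed toll $p\in P_y$ belongs to it exactly when $\mathrm{top}(p)$ is strictly above $y$.

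Route each used item to a leaf by always choosing the sets $M(\cdot)$. The calls visited in one round have incomparable root classes. So for any node $y$, at most $q$ of them start at an ancestor of $y$ and contain an item below $y$.

Let $w_j$ be the total weight of the calls visited in round $j$. In each such call, apply Lemma 16 with $N'$ equal to the reduced needs of its used items. If $p$ belongs to this set, the call starts at an ancestor of $\mathrm{top}(p)$ and contains an item below it. So $p$ occurs in at most $q$ calls of the round, and
$$w_{j+1}\le2q\Lambda\,c(O)/\theta_j.$$
The visited cores therefore cost at most $q\Lambda D\varepsilon_0\pi(P)$ in round 0. In each later round they cost at most $\Lambda\theta_jw_j\le4q\Lambda^2c(O)$.

Next consider the path nodes. If $p$ is charged at $(y_\ell,M(y_\ell))$, then $\mathrm{top}(p)$ is strictly above $y_\ell$ and at or below $y_{\ell+1}$. Given the call and $\ell$, this determines $y_{\ell+1}$ by rounding. It also determines $y_\ell$, as the ancestor of $x_p$ lying $2^\ell$ levels lower. As before, at most $q$ calls per round are involved.

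If $p$ is charged at $(A,M(z))$, then $\mathrm{top}(p)=y$. This is because $M(y)$ and the needs of the parent class have already been bought. There are at most $2q$ classes at children of $y$.

Thus each toll is charged $O(q\Lambda)$ times per round on path nodes. In total, the routes cost
$$\Phi^*\le O(q\Lambda^3)\,c(O)+q\Lambda D\varepsilon_0\pi(P).\tag{5}$$

*Optimization.* Traverse the payment tree depth first. The state $\sigma$ consists of a set $U$ and, for each item, a current solution and a value $\omega_z$. Initially the sets are empty and the values are zero. Let $W=\sum_z\omega_z$.

At a leaf labeled $z$, run the item's procedure on $f(\cdot\mid U)/2$ to obtain $S$. If $f(S\mid U)/2-c_z(S)\ge\omega_z$, make $S$ the item's current solution, set $\omega_z\leftarrow f(S\mid U)-c_z(S)$, and add $S$ to $U$. In this update, $f(U)$ grows by at most twice the increase in $W$.

On leaving a node of height $j$, let $\Delta W$ be the increase in $W$ during the visit. Let $\Phi$ be the total charge of the node and its retained descendants. Retain the visit if
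$$(2j+1)\Delta W-(2d+1)\Phi\ge0.$$
Otherwise undo it completely, which makes this expression zero.

For $J'\subseteq J$, define
$$\mathrm{val}_\sigma(J')=\frac{f(\bigcup_{z\in J'}O_z\mid U)}{2\Gamma}-\sum_{z\in J'}(\beta_z+\omega_z).$$
This is subadditive over disjoint sets $J'$. Updates that raise $W$ by $\Delta W$ can only lower it, and they lower it by at most $2\Delta W$.

Consider a visit that starts in state $\sigma$. Let $J'$ be the used items routed through the node, and let $\Phi'$ be the charge of their routes within its subtree. We claim that after the visit,
$$(2j+1)\Delta W-(2d+1)\Phi\ \ge\ \mathrm{val}_\sigma(J')-(2d+1)\Phi'.\tag{6}$$

If $J'$ is empty, this follows from the undo rule. At a leaf, it follows from the item's guarantee.

At any other node, sum (6) over the children. In each term, replace the child's starting state by the state after the last child, which only lowers the right side. Combine the terms by subadditivity. Returning to $\sigma$ costs at most $2\Delta W$, which raises the coefficient from at most $2j-1$ to $2j+1$. Now subtract $2d+1$ times the node's own charge from both sides. Undoing the visit can only increase the left side. This proves (6).

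Return the union $S$ of the current solutions. It is independent because the items are anticomplete. By submodularity, $f(S)-\sum_zc_z(S\cap Y_z)\ge W$. The retained nodes buy all the other tolls that $S$ meets, so $f(S)-c(S)\ge W-\Phi$. Apply (6) at the root, divide by $2d+1$, substitute (5), and rescale as in (R1). □

**Completing Claim 12 in Regime II.** Consider the tree of tops $s$ under $s_0$ with $Z_s\ne\emptyset$. For each such $s$, add weight $\pi(P_s)$ to one leaf under it. The total weight is at most $D\pi(P)$.

Let $s_0$ be the only root of round 0. For each root $z$ of round $j$, apply Lemma 16 to its subtree with parameter $\theta_j$. The needs are $E(z)=\emptyset$ and
$$E(s)=\{p\in P_z\setminus P_{s^+}:p\supseteq Z_s\}\qquad(s\ne z).$$
Call the core $Q_z$. Its boundary nodes become roots of round $j+1$. In this way, every top is opened by exactly one root.

A top that meets $O$ needs only tolls of $N$. The roots of one round are incomparable, so their lists $P_z$ are disjoint. Lemma 16 now gives $\pi(Q_{s_0})\le\Lambda D\varepsilon_0\pi(P)$, and for $j\ge1$,
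$$\sum_{\substack{z\text{ a root of round }j\\ V_z\cap O\ne\emptyset}}\pi(Q_z)\ \le\ \Lambda\theta_j\cdot\frac{2\Lambda\pi(N)}{\theta_{j-1}}\ \le\ 4\Lambda^2c(O).\tag{7}$$

For $x\in O$, let $t_1$ be the grandparent of its frontier node. If that frontier node is a child of $s_0$, let $t_1=s_0$. Assign $x$ to the root $z$ that opens $t_1$. This root is hard.

The vertices assigned to $z$ satisfy $(\ast)$ for Sweep$(z,Q_z)$. Indeed, if $t_1=z$, the base is a dummy and there is nothing to check. Otherwise the base is $t_1^+$. By (B1), a toll of $P_z\setminus P_{t_1^+}$ containing $x$ belongs to $E(t_1)\subseteq Q_z$.

For round 0, Lemma 13 directly gives a candidate for the assigned vertices.

For a round $j\ge1$, every vertex assigned to a root $z$ lies under a heavy child of $z$. Number the classes of every node, and fix one of the $q$ class numbers. Let $Y_z$ be the union of $Z_s$ over the heavy children $s$ of $z$, intersected with that class of $z$. By (2), these items are pairwise anticomplete.

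Use Sweep$(z,Q_z)$, confined to $Y_z$, as the procedure for $Y_z$. Let $O_z$ be the set of vertices of $Y_z$ assigned to $z$. Let $J$ index the nonempty sets $O_z$, and let $\beta_z$ be the bracket in (3). By (7),
$$\sum_{z\in J}\beta_z\le(1+4\Lambda^2)\,c(O)+\varepsilon'\pi(P).$$
Lemma 17 gives a candidate for $\bigcup_zO_z$.

Over all rounds and class numbers there are at most $q\Lambda$ such parts, and they cover $O$. None of the procedures depends on $O$. By (R1), the best candidate serves $O$ well. This proves Claim 12, Proposition 11, and Theorem 4. □

## 5. CONCLUSIONS AND FUTURE WORK

We classified quicklink selection on arbitrary trails, and monotone submodular maximization in general, over all hereditary classes of conflict graphs of bounded clique-width. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, nested alternatives force a polylogarithmic loss and nested displacement forces a loss polynomial in $\log\log n$. When both are bounded, a constant factor is achievable.

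Several questions remain. The exact exponents in the two hard regimes are open, including whether $O(\log\log n)$ is achievable on every class in the middle regime. Our constants and running times are far from practical. It would also be interesting to find the obstructions for constraints on more than two pages, and for wider families such as graphs of bounded mim-width.
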